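# The Predictive Price of Convex Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive hypothesis identification (PHI) replaces the posterior after $n$ observations by a set of parameters whose prediction of the next $m$ observations is close to that of full Bayes. We ask how close a convex set can get. For the $d$-dimensional Gaussian location model with flat prior and any bounded $f$-divergence, we determine the least loss as $d\to\infty$, uniformly in $n$ and $m$. It is the divergence of $N(0,1-(\frac m{n+m})^2)$ from $N(0,1)$, and a ball attains it asymptotically. If the future data reveal only some coordinates, we again obtain the exact limit, which vanishes when at most half are revealed. At fixed $m/n$ with all coordinates revealed, PHI over unions of $l$ convex sets reduces exactly to fitting an $l$-component normal mixture on the real line. The formulas for fully revealed data extend to regular parametric models when $n\to\infty$ before $d\to\infty$. The lower bounds rest on a rigidity theorem: a convex hypothesis whose prediction overlaps that of Bayes must concentrate near one contour of the likelihood.

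**Contents.** 1 Introduction · 2 Preliminaries · 3 The Best Convex Hypotheses · 4 Rigidity of Convex Hypotheses · 5 PHI for One Convex Set · 6 PHI for Unions · 7 Other Models · 8 Discussion

## 1 Introduction

Let $D$ be a sample of size $n$ from a model with unknown parameter $\theta\in\mathbb R^d$. What is kept of the posterior is often just a region $\Theta$, such as an interval, a box or an ellipsoid. Someone who is told only that $\theta\in\Theta$ will predict by averaging the model over the prior restricted to $\Theta$. Hutter [Hut08] proposed to choose the region by the quality of this prediction.

**Definition 1 (Predictive loss [Hut08]).** Let $P^m_\Theta$ be the law of $m$ future observations when $\theta$ is drawn from the prior conditioned on $\Theta$. Let $P^m_D$ be their law when $\theta$ is drawn from the posterior. For an $f$-divergence $D_f$,
$$\mathrm{Loss}_f^m(\Theta,D):=D_f(P_\Theta^m\,\|\,P_D^m).$$
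PHI minimizes this loss over a class of hypotheses.

**The question.** How much does the best hypothesis lose against full Bayes, and what does it look like? The asymptotic analysis in [Hut08] keeps $d$ fixed. It leads to moment fitting for $m\ll n$ and, for a companion loss, to likelihood level sets for $m\gg n$. The regime $m\approx n$ is discussed only heuristically.

In high dimension this regime is the decisive one. We will see that finite sets of points are useless there unless they are exponentially large, while arbitrary sets can simply encode the whole posterior. Between these extremes lie the convex sets and their finite unions. A convex body still has infinitely many degrees of freedom, and the future data see it only through noise. One might therefore expect a well-chosen body to imitate the posterior.

**Results.** For the Gaussian model with flat prior and bounded $f$-divergences, we solve PHI over these classes as $d\to\infty$.

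- If the future data reveal all coordinates, no convex set asymptotically beats a ball. Its loss is an explicit function of $m/n$.
- If they reveal $r$ coordinates, there is a phase transition at $r=d/2$. Below it, a convex set predicts as well as Bayes at every horizon.
- For fixed $m/n$ and $r=d$, a union of $l$ convex sets is worth exactly as much as $l$ weighted points in a one-dimensional problem. The number of pieces needed for a given accuracy thus stays bounded as $d$ grows.

We also give versions for regular parametric models and for linear regression.

**The main idea.** Under the posterior, the log-likelihood fluctuates by order $\sqrt d$. We show that under a convex hypothesis it fluctuates by only $o(\sqrt d)$, unless the two predictions are asymptotically singular. The difficulty is that overlap of the predictions constrains only a heavily blurred version of the hypothesis. We run the heat flow backwards until little noise is left, and remove the rest with an inequality derived from Prékopa's theorem. A one-dimensional problem remains.

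**Related work.** Choosing a simpler model by its divergence from a Bayesian reference is an established idea [GR98]. The optimization over sets is from [Hut08], and we know of no earlier determination of its value over all convex sets in high dimension.

Typical low-dimensional marginals of isotropic convex bodies are nearly Gaussian [Kla07]. For the sphere, Diaconis and Freedman [DF87] found the limiting distance for marginals of proportional dimension. Our upper bounds for single sets are calculations of that kind. De, Nadimpalli and Servedio [DNS23] detect convex truncation of a Gaussian from many noiseless samples, whereas our future data amount to one noisy sample.

Without noise, the obstruction we use is concentration of the log-density [FMW16, FLM20]. Our contribution is to show that it survives any fixed amount of noise, and to compute its exact cost. For this we adapt the log-convexity method of Agmon and Nirenberg [AN67], in the form Klartag and Putterman [KP21] gave it for log-concave measures. We also use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26], which builds on work of Song and Zhang. Our unions use random polytopes of the type studied by Nazarov [Naz03].

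**Contents.** Section 2 fixes notation and introduces a running example. Section 3 states the main theorems, and Sections 4–6 prove them. Section 7 treats other models, and Section 8 concludes.

## 2 Preliminaries

**Distance functions.** Throughout, $f$ is convex and continuous on $[0,\infty)$, with $f(1)=0$ and $f'(\infty)<\infty$. These are the bounded $f$-divergences. They include total variation, the Hellinger distance, and the $\alpha$-distances of [Hut08] for $0<\alpha\le1$. For finite measures with densities $p,q$ and for $c>0$, define the *overlap*
$$O_c(P,Q):=\int\min(p,cq)=\inf_A\,[P(A^{\mathsf c})+cQ(A)].$$
Since $f(t)=f(0)+f'(\infty)t-\int\min(t,c)f''(dc)$, probability measures satisfy
$$D_f(P\|Q)=f(0)+f'(\infty)-\int O_c(P,Q)\,f''(dc).\tag{1}$$

The overlap is monotone and subadditive in $P$. It cannot decrease when the same Markov kernel is applied to $P$ and $Q$. The integrand in (1) is bounded by the integrable function $\min(1,c)$. Hence $D_f$ is uniformly continuous in total variation, and asymptotic upper bounds on each $O_c$ give asymptotic lower bounds on $D_f$. If $O_1\to0$, then every $O_c\to0$ and $D_f$ tends to its largest possible value.

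**Setup.** In the *Gaussian model*, the prior is flat and $D$ consists of $n$ independent $N(\theta,I_d)$ vectors with mean $\bar\theta$. The future data are the first $r$ coordinates of $m$ further such vectors. The ordinary case is $r=d$. We write
$$k:=d-r,\qquad\sigma:=\frac nm,\qquad\rho:=\frac m{n+m}=\frac1{1+\sigma}.$$
Let $\mathcal C_l$ be the class of unions of at most $l$ convex bodies (compact convex sets with nonempty interior). The bodies may overlap.

Let $\gamma_s:=N(0,sI)$. For a hypothesis $\Theta$ put $K:=\sqrt n(\Theta-\bar\theta)$, and let $\mu_K$ be the law of the first $r$ coordinates of a uniform point of $K$. By sufficiency of the future sample mean,
$$\mathrm{Loss}_f^m(\Theta,D)=D_f(\mu_K*\gamma_\sigma\,\|\,\gamma_{1+\sigma}).\tag{2}$$
The right side makes sense for every real $\sigma\ge0$. For fixed $K$ it is nondecreasing in $r$ and in $\rho$.

Below, $Z$ is a standard normal vector and $\zeta,\zeta'$ are standard normal variables, each independent of everything else.

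**Log-concave measures.** A density $e^{-V}$ is log-concave if $V$ is convex, with the value $+\infty$ allowed. By Prékopa's theorem, marginals and convolutions preserve log-concavity. The Poincaré constant $C_P(\mu)$ is the least constant with $\operatorname{Var}_\mu g\le C_P\,\mathbf E_\mu|\nabla g|^2$ for all locally Lipschitz $g$. We use three cited facts.

- **(F1)** For log-concave $\mu$, $C_P(\mu)\le C\|\operatorname{Cov}\mu\|_{\rm op}$ with a universal $C$ [BKL26, Theorem 1.1].
- **(F2)** If probability measures satisfy $\lambda\le\mu/\delta$, their Wasserstein distance satisfies $W_2^2(\lambda,\mu)\le4C_P(\mu)/\delta$. This follows from $W_2(\lambda,\mu)\le2\|\lambda-\mu\|_{\dot H^{-1}(\mu)}$ [Pey18].
- **(F3)** For log-concave $\mu$, all derivatives in $(s,y)$ of the log-density of $\mu*\gamma_s$ grow at most polynomially in $y$, locally uniformly in $s>0$ [KP21, Lemma 2.2].

**The radial statistic.** On $\mathbb R^r$ define
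$$T(x):=\frac{|x|^2-r}{\sqrt{2r}},\qquad S(y):=T(\sqrt\rho\,y).$$

**Lemma 2 (Radial limit).** *Fix $\sigma>0$ and let $r\to\infty$. If $T(X)$ converges in law to $\xi$, then $S(X+\sqrt\sigma Z)$ converges in total variation to $\rho\xi+\sqrt{1-\rho^2}\,\zeta$.*

*Proof.* By rotation, $|X+\sqrt\sigma Z|^2$ has the law of the independent sum $(|X|+\sqrt\sigma\zeta')^2+\sigma\chi^2_{r-1}$. After centering and scaling, the first term converges in law to $\rho\xi+\rho\sqrt{2\sigma}\,\zeta'$. The second converges in total variation to $N(0,\rho^2\sigma^2)$. Convolution with a fixed normal density turns weak convergence into convergence in total variation. Finally, $\rho^2(2\sigma+\sigma^2)=1-\rho^2$. ∎

Under the Bayes prediction, $S$ tends to $N(0,1)$. If $\mu_K$ is spherically symmetric, $S$ is sufficient for the pair in (2), so Lemma 2 yields the limiting loss.

**Gaussian Example.** Let $r=d\to\infty$ with $\sigma>0$ fixed.

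A *point* hypothesis puts almost all its predictive mass on a ball of radius $\sqrt{(\sigma+1/2)d}$. Any such ball has exponentially small $\gamma_{1+\sigma}$-measure. So every hypothesis consisting of $e^{o(d)}$ points has asymptotically maximal loss.

*Arbitrary sets* have infimal loss zero. Take a fine grid on a large cube, and place in each cell a subcube with volume proportional to the cell's posterior mass. Then $\mu_K\to\gamma_1$ weakly, so (2) tends to zero.

For the *ball* $K$ of radius $\sqrt d$ we have $T(X)\to0$. Its loss therefore tends to $D_f(N(0,1-\rho^2)\|N(0,1))$. ◇

## 3 The Best Convex Hypotheses

The ball loses because its points are almost all at the same distance from the center. Other convex bodies, such as the cube, have radial fluctuations of the right order, but their shape gives them away. The first theorem shows that no compromise between these defects helps.

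**Theorem 3 (PHI for convex sets).** *In the Gaussian model, as $d\to\infty$, uniformly in $n,m\ge1$ and $1\le r\le d$,*
$$\inf_{\Theta\in\mathcal C_1}\mathrm{Loss}_f^m(\Theta,D)=D_f\big(N(0,v)\,\|\,N(0,1)\big)+o(1),\qquad v:=1-\Big(\frac{2r}d-1\Big)_{\!+}\rho^2 .$$
*For $r=d$, the ball $|\theta-\bar\theta|\le\sqrt{d/n}$ attains this value up to $o(1)$, uniformly in $n$ and $m$.*

**Theorem 4 (PHI for unions).** *In the Gaussian model with $r=d$, fix $l\ge1$ and $\rho\in(0,1)$. Then*
$$\lim_{d\to\infty}\inf_{\Theta\in\mathcal C_l}\mathrm{Loss}_f^m(\Theta,D)=\inf_{w,b}\,D_f\Big(\sum_{i=1}^lw_iN(\rho b_i,1-\rho^2)\,\Big\|\,N(0,1)\Big),\tag{3}$$
*where $w$ ranges over probability vectors and $b$ over $\mathbb R^l$. The limit is unchanged if each piece must be a ball intersected with at most $d^{C(\rho)}$ half-spaces, for a suitable $C(\rho)$.*

The one-dimensional problem in (3) is well studied. For total variation and fixed $\rho$, its value decays exponentially in $l$, and no faster [WV10, MWY24]. So in the limit $d\to\infty$, order $\log(1/\varepsilon)$ convex pieces are necessary and sufficient for loss $\varepsilon$.

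Both lower bounds come from the next theorem, in which the posterior $\nu$ need not be Gaussian.

**Theorem 5 (Rigidity).** *For $M,\sigma,\delta>0$ there is a constant $C$ such that the following holds for all $r\ge C$. Let $\nu=e^{-U}$ be a probability density on $\mathbb R^r$ with $U\in C^2$, $0\preceq\nabla^2U\preceq MI$ and $\operatorname{Cov}\nu\preceq MI$. Let $\mu=e^{-V}$ be a compactly supported log-concave probability density with*
$$O_1(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\ge\delta.$$
*Then*

*(a) $C_P(\mu)\le C$ and $W_2(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\le C$;*

*(b) $\displaystyle\operatorname{Var}_\mu(V-U)\le C\,r\,\frac{\log\log r}{\log r}$.*

If $\nu$ is the posterior and $\mu$ is a log-concave prior restricted to a convex body, then $V-U$ equals $\log p(D|\theta)$ plus a constant on that body. Part (b) then says that the hypothesis concentrates near a likelihood contour.

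**Gaussian Example.** For $r=d\to\infty$, the best convex hypothesis has the following total variation distance from Bayes.

| $m/n$ | 0.1 | 1 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| distance | 0.002 | 0.07 | 0.40 | 0.73 | $\to1$ |

The distance tends to zero exactly when $m/n\to0$. ◇

## 4 Rigidity of Convex Hypotheses

Let $\mu,\nu$ be as in Theorem 5. For $s>0$ write $\mu_s:=\mu*\gamma_s=e^{-\Lambda}$ and $\nu_s:=\nu*\gamma_s=e^{-\Gamma}$. Let $X\sim\mu$ and $Y:=X+\sqrt sZ$, and define
$$J(s):=\mathbf E|\nabla\Lambda(Y)|^2,\qquad F(s):=\mathbf E|\nabla\Lambda(Y)-\nabla\Gamma(Y)|^2.$$
Since $\nabla\Lambda(Y)=\mathbf E[Z|Y]/\sqrt s$, we have $J(s)\le r/s$. Since $\mu\ne\nu$, we have $F(s)>0$.

Let $\mathbf E_y$ and $\operatorname{Cov}_y$ refer to $X'\sim\nu$ conditioned on $X'+\sqrt sZ=y$. Differentiating the convolution gives
$$\begin{aligned}\nabla\Gamma(y)&=\mathbf E_y[y-X']/s=\mathbf E_y\nabla U(X'),\\ \nabla^2\Gamma(y)&=I/s-\operatorname{Cov}_y(X')/s^2=\mathbf E_y\nabla^2U(X')-\operatorname{Cov}_y\nabla U(X').\end{aligned}\tag{4}$$
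Together with Prékopa's theorem this gives $0\preceq\nabla^2\Gamma\preceq MI$ and $\operatorname{Cov}_y(X')\preceq sI$.

**Small noise.** The first lemma shows that little noise has little effect on the fluctuations of the log-density, even when the density has a sharp boundary. Differentiating a log-concave integral twice is the method used for the varentropy bound in [FMW16].

**Lemma 6 (Log-density under noise).** $\operatorname{Var}\big(\Lambda(Y)-V(X)\big)\le2sJ(s)$.

*Proof.* The function $\lambda V((y-\sqrt sz)/\lambda)$ is jointly convex in $(y,z,\lambda)$ for $\lambda>0$. By Prékopa's theorem,
$$g_0(y,\lambda):=-\log\mathbf E\exp\big(-\lambda V((y-\sqrt sZ)/\lambda)\big)$$
is convex. Hence so is its perspective $g(y,\eta):=\eta\,g_0(y/\eta,1/\eta)$. Explicitly,
$$g(y,\eta)=-\eta\log\int e^{-H}dx,\qquad H:=\frac{V(x)}\eta+\frac{|y-x|^2}{2s\eta^2}+\frac r2\log(2\pi s\eta^2),$$
and $g(y,1)=\Lambda(y)$.

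By Prékopa's theorem again, $\log\int e^{-g(y,\eta)}dy$ is concave in $\eta$. We differentiate twice at $\eta=1$. This is allowed because $V$ is bounded below and $\mu$ has compact support, so $e^{-g}$ has Gaussian tails while the $\eta$-derivatives of $g$ grow at most exponentially in $|y|$. Writing primes for these derivatives, we obtain
$$\operatorname{Var}g'(Y)\le\mathbf Eg''(Y).$$

At $(x,y,\eta)=(X,Y,1)$ we have $H'=r-V(X)-|Z|^2$ and $2H'+H''=r+|Z|^2$. Therefore
$$g'(Y)=\Lambda(Y)+\mathbf E[H'|Y],\qquad g''(Y)=r+\mathbf E\big[|Z|^2\,\big|\,Y\big]-\operatorname{Var}(H'|Y).$$
By the law of total variance, the inequality becomes
$$\operatorname{Var}\big(\Lambda(Y)-V(X)-|Z|^2\big)\le2r=\operatorname{Var}|Z|^2.$$
Expand the left side, use independence of $X$ and $Z$, and integrate by parts:
$$\operatorname{Var}\big(\Lambda(Y)-V(X)\big)\le2\operatorname{Cov}(\Lambda(Y),|Z|^2)=2s\,\mathbf E\Delta\Lambda(Y)=2sJ(s).\qquad∎$$

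**From large to small noise.** The second lemma says that $\log F$ is nearly convex, with errors independent of dimension. Its proof is a perturbed version of the calculation in [KP21, Theorem 2.4].

**Lemma 7 (Near log-convexity).** *For $0<t<t'$,*
$$(\log F)'(t')\ge(\log F)'(t)-2M-M^2(t'-t).$$

*Proof.* Norms and inner products are those of $L^2(\mu_s)$. Fact (F3) and the exponential tails of $\mu_s$ justify all differentiations and integrations by parts. Put
$$L:=\Delta-\nabla\Lambda\cdot\nabla,\qquad\mathcal D:=\partial_s+\tfrac12\nabla\Lambda\cdot\nabla,$$
acting componentwise on vectors. The heat equation and $\mathbf ELg=0$ give $\frac d{ds}\mathbf Eg(s,Y)=\mathbf E\,\mathcal Dg(s,Y)$.

Let $u:=\nabla(\Lambda-\Gamma)$ and $w:=(\nabla^2\Gamma)u$. Both $\Lambda$ and $\Gamma$ solve $\partial_sg=\frac12(\Delta g-|\nabla g|^2)$. Subtracting and taking gradients gives
$$\mathcal Du=\tfrac12Lu-w.$$
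With $N:=\|\nabla u\|^2=-\langle u,Lu\rangle$, it follows that $F'=-N-2\langle u,w\rangle$. Next, $\mathcal D\nabla u_i=\nabla\mathcal Du_i-\frac12(\nabla^2\Lambda)\nabla u_i$ and $\nabla^2\Lambda\succeq0$. Hence
$$N'\le-2\langle Lu,\mathcal Du\rangle=-\|Lu\|^2+2\langle Lu,w\rangle.$$
Let $\omega:=N/F$. Since $\|Lu+\omega u\|^2=\|Lu\|^2-\omega^2F$,
$$F\omega'=N'-\omega F'\le-\|Lu+\omega u\|^2+2\langle Lu+\omega u,w\rangle\le\|w\|^2\le M^2F.$$
Thus $\omega'\le M^2$. Also $0\le\langle u,w\rangle\le MF$, so $\omega\le-(\log F)'\le\omega+2M$. These two facts give the claim. ∎

**Proof of Theorem 5.** Constants $C$ depend only on $M,\sigma,\delta$.

*Step 1: part (a).* Project onto any unit direction. The marginal of $\nu_\sigma$ has mass at least $1-\delta/2$ on an interval of length $C$. If the marginal of $\mu_\sigma$ has standard deviation $a$, then its density, being log-concave, is at most $1/a$. So $\delta\le\delta/2+C/a$, and $\operatorname{Cov}\mu\preceq CI$. By (F1), $\mu$ and all $\mu_s,\nu_s$ with $s\le3\sigma$ have Poincaré constant at most $C$.

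The normalized minimum of the densities of $\mu_\sigma$ and $\nu_\sigma$ is bounded by both $\mu_\sigma/\delta$ and $\nu_\sigma/\delta$. Two applications of (F2) give $W_2(\mu_\sigma,\nu_\sigma)\le C$. In particular, the means of $\mu$ and $\nu$ differ by at most $C$.

*Step 2: two bounds on $F$.* Joint convexity of the Kullback–Leibler divergence gives
$$\mathrm{KL}(\mu_{2\sigma}\|\nu_{2\sigma})\le W_2^2(\mu_\sigma,\nu_\sigma)/(2\sigma)\le C.$$
By de Bruijn's identity, $\frac d{ds}\mathrm{KL}(\mu_s\|\nu_s)=-F(s)/2$. So $F(s_1)\le C$ for some $s_1\in[2\sigma,3\sigma]$.

The field $\nabla\Gamma$ is $M$-Lipschitz and has mean zero under $\nu_s$. With an independent $Y'\sim\nu_s$, we get for $s\le3\sigma$
$$\mathbf E|\nabla\Gamma(Y)|^2\le M^2\,\mathbf E|Y-Y'|^2\le Cr.\tag{5}$$
Together with $J(s)\le r/s$, this gives $F(s)\le Cr/s$.

*Step 3: interpolation.* Let $\varepsilon:=6\sigma\log\log r/\log r$, which is below $\min(1,\sigma/2)$ for large $r$. By Lemma 7, the average slope of $\log F$ on $[\varepsilon,2\varepsilon]$ exceeds that on $[2\varepsilon,s_1]$ by at most $C$. With $\tau:=\varepsilon/(s_1-\varepsilon)\ge\varepsilon/(3\sigma)$, this yields
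$$F(2\varepsilon)\le C\,F(\varepsilon)^{1-\tau}F(s_1)^\tau\le\frac C\varepsilon\,r^{1-\varepsilon/(3\sigma)}=\frac{Cr}{\varepsilon\log^2r}\le C\varepsilon r.$$
From now on $s:=2\varepsilon$. Then $F(s)\le Csr$, and (5) gives $J(s)\le Cr$.

*Step 4: removing the noise.* Write
$$U(X)-V(X)=[\Lambda(Y)-V(X)]+[\Gamma(Y)-\Lambda(Y)]+[U(X)-\Gamma(Y)].$$
The first bracket has variance at most $Csr$ by Lemma 6. The second has variance at most $CF(s)\le Csr$ by the Poincaré inequality for $\mu_s$. By the Poincaré inequality for $(X,Z)$, the third has variance at most
$$C\,\mathbf E|\nabla U(X)-\nabla\Gamma(Y)|^2+Cs\,\mathbf E|\nabla\Gamma(Y)|^2.$$
Here $\mathbf E|\nabla U(X)-\nabla U(Y)|^2\le M^2sr$, and (4) gives
$$|\nabla U(y)-\nabla\Gamma(y)|^2\le M^2\,\mathbf E_y|y-X'|^2\le M^2\big(s^2|\nabla\Gamma(y)|^2+sr\big).$$
By (5), the third variance is also at most $Csr$. This proves (b). ∎

**Gaussian Example.** Take $\nu=\gamma_1$, and let $r\to\infty$ with $\sigma$ and $\delta$ fixed. The Wasserstein bound in (a) gives $\mathbf E|X|^2=r+O(\sqrt r)$. The Poincaré inequality then gives $\operatorname{Var}|X|^2=O(r)$. Combining this with (b),
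$$T(X)\text{ is tight},\qquad T(X)=\sqrt{2/r}\;V(X)+c_r+o_P(1)\tag{6}$$
for some constants $c_r$. If $\mu$ is uniform on a convex body, $V(X)$ is constant. Every subsequential limit of $T(X)$ is then a point mass. ◇

## 5 PHI for One Convex Set

When $k>0$ coordinates are hidden, $\mu_K$ need not be uniform, so $V(X)$ can fluctuate. The next lemma bounds these fluctuations. It is a quantile version of the variance bound in [FLM20], proved by the crossing argument of [Sha82].

**Lemma 8 (Fluctuations from hidden coordinates).** *Let $K\subset\mathbb R^d$ be convex bodies, $X\sim\mu_K=e^{-V}$, $d\to\infty$ and $r/d\to\alpha\in(0,1]$. Suppose that $\sqrt{2/r}\,V(X)+c_r$ converges in law to $\xi$. Then $\xi$ has the law of $\psi(\zeta')$ for a $\sqrt\beta$-Lipschitz function $\psi$, where $\beta:=2(1-\alpha)$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. By the Brunn–Minkowski inequality, $e^{-V/k}$ is concave on its support. By the same inequality, $\phi(t):=\mathrm{vol}\{e^{-V/k}>t\}^{1/r}$ is concave on the interval of $t>0$ where it is positive.

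Let $E$ be an independent standard exponential variable. Then $A:=e^{-(V(X)+E)/k}$ has density $kt^{k-1}\phi(t)^r$. Compare it with $B\sim\mathrm{Beta}(k,r+1)$. For $c>0$, the density of $A$ exceeds that of $cB$ exactly where $\phi(t)>a(1-t/c)_+$, for some $a>0$. This set is an interval. So the difference of distribution functions $F_A-F_{cB}$ is first nonincreasing, then nondecreasing, then nonincreasing, and it vanishes at both ends. Once positive, it stays nonnegative.

Let $q_A,q_B$ be the quantile functions and $0<u<u'<1$. For $c>q_A(u)/q_B(u)$, the difference is positive at $q_A(u)$. It is therefore nonnegative at the later point $cq_B(u')$, which means $q_A(u')\le cq_B(u')$. Hence
$$\log q_A(u')-\log q_A(u)\le\log q_B(u')-\log q_B(u).$$
So the quantile differences of $V(X)+E=-k\log A$ are at most those of $-k\log B$.

The variable $-k\log B$ is a sum of independent exponentials with means $k/(k+i)\le1$, for $i=0,\dots,r$. After centering and multiplying by $\sqrt{2/r}$, its variance tends to $\beta$ and its law to $N(0,\beta)$. Also $E/\sqrt r\to0$. Quantiles converge at continuity points, so the quantile differences of $\xi$ are at most those of $N(0,\beta)$. Take $\psi:=q_\xi\circ\Phi$, where $\Phi$ is the standard normal distribution function. ∎

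**Proof of Theorem 3.** By passing to subsequences, assume that $r/d\to\alpha\in[0,1]$ and that $\rho$ converges. The claimed limit is continuous in $(\alpha,\rho)\in[0,1]^2$. It is zero if $\alpha\le\frac12$ or $\rho=0$, and maximal at $(1,1)$. Since (2) is monotone in $r$ and $\rho$, it suffices to prove

- the lower bound for $\alpha>\frac12$ and fixed $\rho\in(0,1)$;
- the upper bound for $\alpha\ge\frac12$ and fixed $\rho\in(0,1]$, excluding $(\alpha,\rho)=(1,1)$.

In these cases the limit of $v$ is $\rho^2\beta+1-\rho^2$, which we again call $v$.

*Lower bound.* Take any sequence of convex bodies. Along a subsequence on which $O_1(\mu_K*\gamma_\sigma,\gamma_{1+\sigma})\to0$, the loss tends to its maximum. So assume that the overlap is bounded below. By (6) and Lemmas 8 and 2, along a further subsequence $S(X+\sqrt\sigma Z)$ converges in total variation to the law $P$ of
$$\rho\,\psi(\zeta')+\sqrt{1-\rho^2}\,\zeta.$$
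This is a $\sqrt v$-Lipschitz function of $(\zeta',\zeta)$. Let $a$ be its median, and put $P_0:=N(0,v)$ and $Q:=N(0,1)$. Gaussian isoperimetry gives $P[a-t,a+t]\ge P_0[-t,t]$, while $Q[a-t,a+t]\le Q[-t,t]$. Therefore
$$O_c(P,Q)\le\inf_{t\ge0}\big(1-P_0[-t,t]+c\,Q[-t,t]\big)=O_c(P_0,Q).$$
The equality holds because $dP_0/dQ$ decreases with distance from the origin. Passing to $S$ cannot decrease overlaps, so (1) gives the lower bound.

*Upper bound for $\alpha=1$.* Let $K$ be the ball of radius $\sqrt d$. Then $|X|^2/d\sim\mathrm{Beta}(r/2,k/2+1)$. So $|X|^2$ has mean $r+O(1)$ and variance $O(k+1)=o(r)$. Thus $T(X)\to0$, and Lemma 2 applies.

*Upper bound for $\frac12\le\alpha<1$.* With $R:=d/\sqrt r$, take
$$K:=\{(x,z)\in\mathbb R^r\times\mathbb R^k:\ |x|/R+\|z\|_\infty\le1\}.$$
Then $\mu_K$ is spherically symmetric and $|X|/R\sim\mathrm{Beta}(r,k+1)$. So $|X|$ has mean $\sqrt r+o(1)$ and variance tending to $1-\alpha$. By Stirling's formula, $T(X)\to N(0,\beta)$ in total variation. This settles $\rho=1$, and Lemma 2 settles $\rho<1$. ∎

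**Gaussian Example.** The companion loss $\widetilde{\mathrm{Loss}}$ of [Hut08] is the posterior average of the distance from $P^m_\Theta$ to $P^m_\theta$. Take the Hellinger distance $\int(\sqrt p-\sqrt q)^2$ and $r=d$. We have
$$\int\sqrt{\gamma_\sigma(y-x)}\,\gamma_1(x)\,dx\propto\sqrt{\gamma_{\sigma+1/2}(y)}.$$
So $2-\widetilde{\mathrm{Loss}}$ is proportional to $2-\mathrm{Loss}$ with $n$ replaced by $2n$. For fixed $m/n$, Theorem 3 shows that the ball of radius $\sqrt{d/(2n)}$ maximizes $2-\widetilde{\mathrm{Loss}}$ over convex bodies, up to a factor $1+o(1)$. This is the radius found in [Hut08, Section 5] for $m\gg n$ and large $d$. ◇

## 6 PHI for Unions

We now prove Theorem 4. By rigidity, each useful piece occupies a single radius. The construction must then place prescribed weights on prescribed radii.

**Lower bound.** Let $K=K_1\cup\dots\cup K_l$. Let $\pi_i$ be the restriction of $\mu_K$ to $K_i\setminus\bigcup_{j<i}K_j$. Then $\mu_K=\sum_i\pi_i$ and $\pi_i\le\mu_{K_i}$.

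Pass to a subsequence along which each $\pi_i$ has limiting mass $w_i$ and each $O_1(\mu_{K_i}*\gamma_\sigma,\gamma_{1+\sigma})$ converges. Call $i$ *active* if both limits are positive. By monotonicity and subadditivity, inactive pieces contribute $o(1)$ to each overlap.

For active $i$, (6) lets us assume that $T\to b_i$ in probability under $\mu_{K_i}$. The same then holds under the normalized $\pi_i$. Passing to $S$ and using Lemma 2,
$$\limsup O_c(\mu_K*\gamma_\sigma,\gamma_{1+\sigma})\le O_c\Big(\sum_{i\text{ active}}w_iN(\rho b_i,1-\rho^2),\,N(0,1)\Big).$$
Restoring the inactive terms with $b_i=0$ can only increase the right side. Now apply (1).

**The construction.** Fix distinct $b_i$ and positive weights $w_i$ summing to one, using fewer than $l$ terms if necessary. Let $B_i$ be the centered ball of radius $R_i:=(d+b_i\sqrt{2d})^{1/2}$. By Lemma 2, the mixture $\sum_iw_i\mu_{B_i}$ has the limiting loss that corresponds to $(w,b)$ in (3). The union of these balls is just the largest one, however. We will cut each ball down to the required volume in a way that the noise conceals.

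Let $v_0:=\min_i\mathrm{vol}\,B_i$. Fix $i$ and drop it from the notation. Put
$$\kappa:=\log\frac{\mathrm{vol}\,B}{wv_0},\qquad\text{so that }0\le\kappa=O(\sqrt d).$$
Let $\bar\Phi:=1-\Phi$ and $t:=\sqrt{8\log d}/\eta$, where $\eta=\eta(\sigma)\in(0,1)$ is chosen below. Draw a Poisson number, with mean $\kappa/\bar\Phi(t)$, of independent standard normal vectors $a_j$. Define
$$K_i:=\{x\in B:\ a_j\cdot x\le tR\text{ for all }j\}.$$
With probability tending to one there are at most $d^{C(\rho)}$ cuts.

**The cuts give the right volume on average.** A point $x\in B$ with $z:=\log(R/|x|)$ survives with probability
$$p(x)=\exp\big(-\kappa\,\bar\Phi(te^z)/\bar\Phi(t)\big).$$
The function $y\Phi'(y)$ decreases for $y\ge1$, and $t\Phi'(t)\le(1+t^2)\bar\Phi(t)$. Hence
$$1\le e^\kappa p(x)\le e^{\kappa(1+t^2)z}.$$
Under $\mu_B$, the variable $z$ is exponential with rate $d$, and $\kappa(1+t^2)=o(d)$. So $e^\kappa p\to1$ in $L^1(\mu_B)$.

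Let $g(x):=1_{K_i}(x)/p(x)$, which has mean one for each $x\in B$. Writing $\|\cdot\|_1$ for the $L^1$ distance of densities, we have shown
$$\mathbf E\,\big\|1_{K_i}/v_0-w\,g\mu_B\big\|_1\to0.\tag{7}$$

**The noise conceals the cuts.** Let $X\sim\mu_B$ and $Y:=X+\sqrt\sigma Z$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. All three are independent of the cuts. By the Cauchy–Schwarz inequality,
$$\mathbf E\,\|(g\mu_B)*\gamma_\sigma-\mu_B*\gamma_\sigma\|_1^2\le\mathbf E[g(X)g(X')]-1.\tag{8}$$

We first show that $X$ and $X'$ are rarely close. With probability at least $1-e^{-d}/2$, $Y$ lies in a fixed ball of radius $O(\sqrt d)$, whose volume is $e^{O(d)}$. Hence, with probability at least $1-e^{-d}$, the density of $Y$ evaluated at $Y$ is at least $e^{-O(d)}$. On this event, Bayes' formula bounds the conditional law of $X'$ by $e^{Cd}\mu_B$, with $C=C(\sigma)>0$. A ball of radius $\eta R$ has $\mu_B$-measure at most $\eta^d$. Choosing $\eta:=e^{-C-1}$ gives
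$$\mathbf P[\,|X-X'|<\eta R\,]\le2e^{-d}.$$

For fixed $x,x'\in B$, the Poisson formula gives
$$\mathbf E[g(x)g(x')]=\exp\Big(\frac{\kappa}{\bar\Phi(t)}\,\mathbf P[Z\cdot x>tR,\ Z\cdot x'>tR]\Big)\le e^\kappa.$$
A cut that removes both points also removes their midpoint. If $|x-x'|\ge\eta R$, the midpoint has norm at most $R\sqrt{1-\eta^2/4}$. Since $e^{y^2/2}\bar\Phi(y)$ is decreasing, the probability in the exponent is then at most
$$\bar\Phi\big(t/\sqrt{1-\eta^2/4}\big)\le e^{-\eta^2t^2/8}\,\bar\Phi(t)=\bar\Phi(t)/d.$$
So (8) is at most $e^{\kappa/d}-1+2e^{\kappa-d}$, which tends to zero.

**The pieces barely meet.** If $R_i<R_j$, then $K_i\cap K_j\subseteq B_i\cap K_j$. By (7),
$$\mathbf E\,\mathrm{vol}(K_i\cap K_j)/v_0\le(R_i/R_j)^d+o(1)\to0.$$
Let $K:=\bigcup_iK_i$. Combining this with (7) and (8),
$$\Big\|(1_K/v_0)*\gamma_\sigma-\sum_iw_i\,\mu_{B_i}*\gamma_\sigma\Big\|_1\to0\quad\text{in probability}.$$
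In particular $\mathrm{vol}(K)/v_0\to1$, so we may replace $1_K/v_0$ by $\mu_K$. Choosing a suitable realization for each $d$ proves the upper bound, and with it Theorem 4. ∎

## 7 Other Models

**Regular models.** Let $\mathcal L_{d,l}(\sigma)$ be the infimum of (2) over $\mathcal C_l$ for $r=d$. This value is the large-sample limit for every regular model and prior.

**Theorem 9 (PHI for regular models).** *Fix $d$ and $l$. Consider an i.i.d. model on an open subset of $\mathbb R^d$, with $D$ sampled from $\theta_0$. Assume that*

- *the model is differentiable in quadratic mean at $\theta_0$, with invertible Fisher information $I_0$;*
- *for each $\varepsilon>0$ there are uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\varepsilon$;*
- *the prior is proper and has a density that is continuous and positive at $\theta_0$.*

*If $n\to\infty$ and $n/m\to\sigma\in(0,\infty)$, then the infimum of $\mathrm{Loss}^m_f(\Theta,D)$ over all $\Theta\in\mathcal C_l$ of positive prior mass tends to $\mathcal L_{d,l}(\sigma)$ in probability.*

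Theorems 3 and 4 give the limit of $\mathcal L_{d,l}(\sigma)$ as $d\to\infty$.

*Proof.* Use the local parameter $h:=\sqrt n\,I_0^{1/2}(\theta-\theta_0)$. Let $P_{n,h}$ be the law of the future data, and $P_{n,\pi}$ its mixture over a finite measure $\pi$. If $\pi_n\to\pi$ and $\pi_n'\to\pi'$ weakly, then
$$O_c(P_{n,\pi_n},P_{n,\pi'_n})\to O_c(\pi*\gamma_\sigma,\pi'*\gamma_\sigma).\tag{9}$$
Indeed, differentiability in quadratic mean gives $\|P_{n,h}-P_{n,h'}\|_1\le C|h-h'|+o(1)$ uniformly on bounded sets. This reduces (9) to measures on a fixed finite set. There it follows from local asymptotic normality, because the likelihood ratios converge jointly in law and are uniformly integrable by contiguity [vdV98, Chapters 6–7].

By the Bernstein–von Mises theorem [vdV98, Theorem 10.1], the posterior of $h$ is within $o_P(1)$ in total variation of $N(\Delta_n,I)$, with $\Delta_n$ tight. So it suffices to replace the posterior by $N(\Delta_n,I)$ for a deterministic sequence $\Delta_n\to\Delta$. The hypotheses $h\in K+\Delta$ and (9) give the upper bound.

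For the lower bound, let $\pi_n$ be the law of $h$ under any sequence of hypotheses. Along a subsequence, $\pi_n$ converges vaguely to a measure $\pi$ of mass at most one. Choose $R_n\to\infty$ with $R_n=o(\sqrt n)$, so slowly that the restriction of $\pi_n$ to $|h|\le R_n$ converges weakly to $\pi$.

There are tests of $h=0$ against $|h|>R_n$ whose errors tend to zero uniformly [vdV98, Lemma 10.3]. By contiguity, they also separate the outer part of $\pi_n$ from the Bayes prediction. That part therefore contributes $o(1)$ to each overlap.

If $\pi=0$, the loss tends to its maximum. Otherwise, normalizing $\pi$ only increases the right side of (9). The prior density is asymptotically constant on $|h|\le R_n$, and intersecting with a ball preserves convexity. So the normalized $\pi$ is a weak limit of uniform laws on members of $\mathcal C_l$. Their convolutions with $\gamma_\sigma$ converge in total variation, so the limiting loss is at least $\mathcal L_{d,l}(\sigma)$. ∎

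**Linear regression.** Here $d$ may be comparable to $n$ and $m$. Let the past and future responses be $A\theta$ and $A'\theta$ plus independent standard normal noise. Both designs are known when the hypothesis is chosen. Put $G:=A^\top A$, assumed invertible, and $G':=A'^\top A'$.

**Theorem 10 (PHI for regression).** *Let $\ell_d$ be the infimum of the total variation loss over convex bodies. Fix $\varepsilon,M>0$ and let $d\to\infty$.*

*(i) If the prior is flat and $\operatorname{rank}G'\le(\frac12+o(1))d$, then $\ell_d\to0$.*

*(ii) If the prior is flat and at least $(\frac12+\varepsilon)d$ eigenvalues of $G^{-1}G'$ are at least $\varepsilon$, then $\liminf\ell_d>0$.*

*(iii) If the prior is $e^{-U_0}$ with $U_0\in C^2$ and $0\preceq\nabla^2U_0\preceq MG$, and if $G'\succeq\varepsilon G$, then $\liminf\ell_d>0$.*

*Proof.* After an affine change of parameter, $G=I$, the least squares estimate is zero, and $G'$ is diagonal.

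In (i), the future data can be simulated from those of the Gaussian model with $r=\max(1,\operatorname{rank}G')$ and large enough $m/n$. In (ii), they can simulate the Gaussian model with $r\ge(\frac12+\varepsilon)d$ and a fixed $m/n\le\varepsilon$. Both claims follow from Theorem 3.

In (iii), the posterior is $\nu=e^{-U}$ with $U=U_0+|x|^2/2+\text{const}$. So $I\preceq\nabla^2U\preceq(M+1)I$. The Cramér–Rao and Brascamp–Lieb inequalities give $I/(M+1)\preceq\operatorname{Cov}\nu\preceq I$. In particular, $a^2:=\mathbf E_\nu|X|^2\ge d/(M+1)$.

Suppose that the loss tends to zero along a subsequence of convex bodies, and let $\mu$ be the restricted prior. With $\sigma:=1/\varepsilon$, data processing gives $\|\mu_\sigma-\nu_\sigma\|_1\to0$. Theorem 5(b) gives $\operatorname{Var}_\mu|X|^2=o(a^2)$.

By Theorem 5(a) and (F1), both $\mu_\sigma$ and $\nu_\sigma$ have bounded Poincaré constants and second moments $O(a^2)$. The Poincaré inequality implies $\|g-\mathbf Eg\|_4\le C\|\nabla g\|_4$. Applying this to $|y|$ and then to $|y|^2$ shows that $|y|^2/a$ has bounded central fourth moments under both laws. As the laws merge in total variation, its two means and its two variances differ by $o(1)$. Since
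$$\operatorname{Var}|X+\sqrt\sigma Z|^2=\operatorname{Var}|X|^2+4\sigma\mathbf E|X|^2+2\sigma^2d,$$
it follows that $\operatorname{Var}_\nu|X|^2=o(a^2)$.

On the other hand, let $w:=X\cdot\nabla U(X)-d$. Integration by parts under $\nu$ gives
$$\mathbf Ew=0,\qquad\mathbf E\,w|X|^2=2a^2,\qquad\mathbf Ew^2=d+\mathbf E\,X^\top\nabla^2U(X)X\le2(M+1)a^2.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}_\nu|X|^2\ge2a^2/(M+1)$. This is a contradiction. ∎

## 8 Discussion

**Summary.** We determined the high-dimensional value of PHI over convex sets and their finite unions in the Gaussian model with flat prior. With all coordinates revealed, a convex set can imitate the posterior in every respect visible to the future data except the spread of the log-likelihood. Hidden coordinates can supply this spread, and do so fully once they make up half of the dimension. Additional convex pieces supply it one likelihood level at a time.

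**Outlook.** We have given no rates of convergence in Theorems 3 and 4, and we do not know whether the factor $\log\log r$ in Theorem 5 is needed. For regression with a general future design, Theorem 10 gives conditions for zero and for positive loss, but the exact value is open. Unbounded divergences are not covered. It would also be interesting to treat non-Gaussian likelihoods, such as logistic regression, with $d$ proportional to $n$.

**Conclusion.** In the fully observed Gaussian model, a likelihood ball is asymptotically the best convex summary of the posterior at every horizon. It can replace full Bayes in total variation exactly when $m=o(n)$. At any fixed ratio $m/n$, a bounded number of convex pieces suffices for any prescribed accuracy as the dimension grows.

## References

[AN67] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

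[BKL26] P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[DF87] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23, 1987.

[DNS23] A. De, S. Nadimpalli, and R. A. Servedio. Testing convex truncation. In *Proc. SODA*, 2023.

[FLM20] M. Fradelizi, J. Li, and M. Madiman. Concentration of information content for convex measures. *Electron. J. Probab.*, 25, 2020.

[FMW16] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016. arXiv:1508.04093.

[GR98] C. Goutis and C. P. Robert. Model choice in generalised linear models: a Bayesian approach via Kullback–Leibler projections. *Biometrika*, 85, 1998.

[Hut08] M. Hutter. Predictive hypothesis identification. arXiv:0809.1270, 2008.

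[Kla07] B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 168, 2007.

[KP21] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

[MWY24] Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, LNM 1807. Springer, 2003.

[Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

[Sha82] M. Shaked. Dispersive ordering of distributions. *J. Appl. Probab.*, 19, 1982.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[WV10] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conference*, 2010.
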